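# GLOBAL SOLUTION OF REGULARIZED TOTAL LEAST SQUARES WITH ONE STEP OF INVERSE ITERATION PER UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized total least squares (RTLS) problem with constraint $\|Lx\|\le\delta$ is studied. The convergence theorem of Renaut and Guo [*SIAM J. Matrix Anal. Appl.*, 26 (2005), pp. 457–476] requires an exact eigenpair after every update of the Lagrange parameter. We show that one step of inverse iteration suffices, provided that the iterate is complex and the parameter solves a scalar secular equation. The constraint is assumed active, and no eigenvector of $[A,b]^T[A,b]$ may have the form $(x^T,0)^T$ with $Lx=0$; the second condition can be arranged by deflation. Then, in exact arithmetic and for almost every start, the iteration converges to the global minimum and yields real RTLS solutions. After one diagonalization, a step costs one matrix-vector product and one scalar root. The objective error decreases asymptotically at a linear rate, even in the hard case, except for one borderline configuration in which it is $O(k^{-2})$. An explicit bound holds for every start below a spectral threshold. With real starts, convergence to the global minimum can fail on an open set.

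**Key words.** total least squares, regularization, inverse iteration, global convergence, secular equation

**AMS subject classifications.** 65F22, 65F15, 90C26

## 1. Introduction.

Let $Ax\approx b$ be a linear model in which $A\in R^{m\times n}$ is ill conditioned and both $A$ and $b$ carry errors. Given $L\in R^{p\times n}$ and $\delta>0$, the RTLS problem of Golub, Hansen, and O'Leary [7] is

$$\min\|[E,f]\|_F\quad\text{subject to}\quad (A+E)x=b+f,\quad\|Lx\|\le\delta .$$

Elimination of $E$ and $f$ leaves the nonconvex problem

$$(1.1)\qquad \min_x\ \phi(x)=\frac{\|Ax-b\|^2}{1+\|x\|^2}\quad\text{subject to}\quad\|Lx\|\le\delta .$$

Renaut and Guo [16] relate (1.1) to the smallest eigenpair of

$$(1.2)\qquad B(\theta)=M+\theta N,\qquad M=[A,b]^T[A,b],\qquad N=\begin{pmatrix}L^TL&0\\0&-\delta^2\end{pmatrix}.$$

Their Theorem 2.5 concerns an iteration that alternates an exact eigenpair computation with a damped update of $\theta$. The versions they recommend in practice mostly take just one step of inverse iteration per update, as did the earlier method of Guo and Renaut [8]. For these versions no convergence proof is given [16, Remarks 2.3–2.5].

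Later convergence results keep the inner problem. Lampe and Voss [11] showed that the smallest eigenvalue of $B(\theta)$ can be multiple, so that the function whose zero is sought in [16] can jump. They repaired the method by a bracketing search, again based on eigenpairs. The method RTLSQEP [17] solves a quadratic eigenproblem in each step and converges globally [12]. Beck, Ben-Tal, and Teboulle [2] reach accuracy $\varepsilon$ with $O(n^3\log\varepsilon^{-1})$ work. Beck and Teboulle [3] need $O(\sqrt{\log\varepsilon^{-1}})$ minimizations of a quadratic over an ellipsoid, and the linear-time method of [19] solves such subproblems approximately. We know of no proof that a method with one step of inverse iteration per update finds the global solution. One obstacle is that (1.1) can have local minimizers that are not global.

Here we give such a method and such a proof. The update of $\theta$ is made implicit, and the iteration is started from a complex vector. Under the two assumptions of section 2.1, almost every start leads to the global minimum (Theorem 2.1). No inner eigenproblem, damping, or sign test is used. Neither full rank of $[A,b]$, nor $A^Tb\neq0$, nor simplicity of the eigenvalue is required. When the final eigenvalue is simple, the asymptotic rate is at least that of inverse iteration on the final matrix alone (Theorem 2.2).

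Several ingredients have precedents. A complex vector is a real matrix with two columns, and the use of extra columns to remove nonglobal minimizers goes back to Burer and Monteiro [6]; see also [5]. The step is a nonlinear power method in the spirit of [9]. Avoidance of saddle points from almost every start is known for maps that are local diffeomorphisms [13], and simple first-order methods are known to solve the trust region subproblem globally [4]. Our iteration map is not defined everywhere and can be singular at its limit points, so [13] does not apply. We overcome this by running the iteration backward, where it is analytic at every possible limit.

Section 2 contains the theory and the algorithm. Implementation is discussed in section 3, and section 4 gives two examples that can be checked by hand.

## 2. Algorithmic development.

**2.1. Eigenvalue formulation.** For a Hermitian matrix $H$ and complex vectors $y,z$, write $H[y]=y^*Hy$ and $\langle y,z\rangle=\operatorname{Re}y^*z$. We abbreviate $(x^T,-1)^T$ to $(x,-1)$. The eigenvalues of $B(\theta)$ are $\lambda_1(\theta)\le\lambda_2(\theta)\le\cdots$, and $\mathcal N(\cdot)$ denotes a null space. We assume throughout:

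- **(A1)** No eigenvector of $M$ lies in $\mathcal N(N)$.
- **(A2)** The constraint is active: no unconstrained minimizer of $\phi$ satisfies $\|Lx\|\le\delta$.

Together these imply $L\ne0$, so $N$ is indefinite. Note that a vector with last entry zero and $N[y]\le0$ lies in $\mathcal N(N)$. Define

$$Q=\{y\in C^{n+1}:\ \|y\|=1,\ N[y]=0\},\qquad Q^\circ=Q\setminus\mathcal N(N).$$

We shall often use the identity

$$(2.1)\qquad B(\theta)[y]=M[y]\qquad(y\in Q,\ \theta\in R).$$

The set $Q^\circ$ is a real analytic manifold. Its tangent space at $y$ is

$$T_y=\{\zeta:\langle\zeta,y\rangle=\langle\zeta,Ny\rangle=0\}.$$

The first lemma is essentially known [11]; we prove it in the form needed here.

LEMMA 2.1. *The function $\lambda_1$ has a unique maximizer $\theta_*$, and $\theta_*>0$. Put*

$$\rho_*=\lambda_1(\theta_*),\qquad S=B(\theta_*)-\rho_*I,\qquad \mathcal E=\mathcal N(S)\subset C^{n+1}.$$

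*Then $\rho_*$ is the minimum of (1.1) and also the minimum of $M[y]$ on $Q$. The solutions of (1.1) are the real $x$ with $\|Lx\|=\delta$ and $(x,-1)\in\mathcal E$. Moreover, $\mathcal E\cap\mathcal N(N)=\{0\}$.*

*Proof.* The function $\lambda_1$ is concave and tends to $-\infty$ in both directions, so it has a maximizer $\theta_*$. Its right and left derivatives are the least and greatest values of $N[y]$ over unit eigenvectors for $\lambda_1$. At $\theta=0$, every real eigenvector for $\lambda_1$ has $N[y]>0$: use (A2) if its last entry is nonzero, and (A1) otherwise. Hence $\theta_*>0$.

At $\theta_*$ the two derivatives enclose zero, so $\mathcal E$ contains a real unit vector $v$ with $N[v]=0$. A nonzero vector in $\mathcal E\cap\mathcal N(N)$ would contradict (A1). Thus $Nv\neq0$, and $v$ is a multiple of some $(x,-1)$. The identity

$$M[y]-\rho_*\|y\|^2=S[y]-\theta_*N[y]$$

now gives both minima and the description of the solutions.

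If $\theta'$ is another maximizer, then $B(\theta')-\rho_*I$ is positive semidefinite and its form vanishes at $v$. It therefore annihilates $v$, and $(\theta'-\theta_*)Nv=0$. □

REMARK 2.1. If (A2) fails, an ordinary total least squares solution solves (1.1). If (A1) fails, let $\mathcal D\times\{0\}$ be the span of the offending eigenvectors. Split $x=x'+x''$ with $x''\in\mathcal D$ and $x'\perp\mathcal D$. Then $Lx=Lx'$, and $\phi(x)$ is a weighted mean of $\phi(x')$ and $\|Ax''\|^2/\|x''\|^2$, with positive weight on the former. The latter is $\lim_{t\to\infty}\phi(tx'')$, so it is at least the infimum of (1.1). Hence $x'$ is a solution whenever $x$ is. Restriction to $\mathcal D^\perp$ gives a problem of the same form that satisfies (A1).

Real approximations are recovered from complex ones by a rotation, as in the rank-one decomposition of Sturm and Zhang [18].

LEMMA 2.2. *For $y\in Q$, choose $|\omega|=1$ with $\operatorname{Re}(\omega^2y^TNy)=0$. Among the nonzero vectors in $\{\operatorname{Re}(\omega y),\operatorname{Im}(\omega y)\}$, take one with least Rayleigh quotient for $M$. If $M[y]$ is sufficiently close to $\rho_*$, this vector is a multiple of $(x(y),-1)$, where*

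$$\|Lx(y)\|=\delta,\qquad\phi(x(y))\le M[y].$$

*The distance from $x(y)$ to the solution set of (1.1) tends to zero as $M[y]\to\rho_*$.*

*Proof.* Write $\omega y=y'+iy''$ with $y',y''$ real. Then $N[y']+N[y'']=N[y]=0$, and $N[y']-N[y'']=0$ by the choice of $\omega$. Also $M[y]=M[y']+M[y'']$ and $1=\|y'\|^2+\|y''\|^2$. The chosen vector, once normalized, is therefore a real point of $Q$ with value at most $M[y]$. As $M[y]\to\rho_*$, such points approach the compact set $\mathcal E\cap Q$. On this set the last entry does not vanish, by Lemma 2.1. □

**2.2. Convergence theory.** Fix a shift $s<\rho_*$. Any $s<0$ is admissible, and so is $s=0$ when $[A,b]$ has full column rank. The matrix $C(\theta)=B(\theta)-sI$ is positive definite exactly on a bounded interval $\Theta=(\theta_-,\theta_+)$, which contains $\theta_*$. Starting from $y_0\in Q^\circ$, we iterate as follows:

$$(2.2)\qquad\text{find }\theta_k\in\Theta\text{ with }N[C(\theta_k)^{-1}y_k]=0,\qquad y_{k+1}=\frac{C(\theta_k)^{-1}y_k}{\|C(\theta_k)^{-1}y_k\|}.$$

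We call the step *defined* if there is a root $\theta_k$ for which $Ny_{k+1}\ne0$. Let $w_\pm$ be real null vectors of $C(\theta_\pm)$, and put

$$U=\{y\in Q^\circ:\ w_-^Ty\ne0,\ w_+^Ty\neq0\}.$$

LEMMA 2.3. *If the step is defined, the root is unique. The step is defined on $U$, where it is an analytic map $\Phi:U\to Q^\circ$.*

*Proof.* Let $q(\theta)=C(\theta)^{-1}[y]$ and $z=C(\theta)^{-1}y$. Then

$$q'(\theta)=-N[z],\qquad q''(\theta)=2\,C(\theta)^{-1}[Nz]\ge0.$$

Thus $q$ is convex, and a root of $q'$ with $Nz\neq0$ is simple and unique.

For $y\in U$, the bound $q(\theta)\ge|w_\pm^Ty|^2/C(\theta)[w_\pm]$ shows that $q\to\infty$ at both ends of $\Theta$. So a root exists. If $Nz=0$ there, then $C(\theta')z=y$ for every $\theta'$ and $q$ is constant, which is impossible. Analyticity follows from the implicit function theorem. □

From now on write

$$\rho_k=M[y_k],\qquad\Delta_k=y_{k+1}-y_k,\qquad r_{k+1}=(B(\theta_k)-\rho_{k+1}I)y_{k+1}.$$

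LEMMA 2.4. *As long as the steps are defined,*

$$(2.3)\qquad\rho_k-\rho_{k+1}\ge(\rho_*-s)\|\Delta_k\|^2,\qquad\|r_{k+1}\|\le(\rho_0-s)\|\Delta_k\|.$$

*Proof.* Put $C=C(\theta_k)$ and $c_j=\rho_j-s$. We have $Cy_{k+1}=\nu y_k$ with $\nu>0$. By (2.1), $C[y_k]=c_k$ and $C[y_{k+1}]=c_{k+1}$. Hence $\alpha=y_{k+1}^*y_k=c_{k+1}/\nu$ lies in $(0,1]$, and $\nu\ge c_{k+1}\ge\rho_*-s$.

From $0\le C[\Delta_k]=c_k-2\nu+c_{k+1}$ we obtain

$$c_k-c_{k+1}\ge2\nu(1-\alpha)=\nu\|\Delta_k\|^2,\qquad\nu\le\tfrac12(c_k+c_{k+1})\le c_0 .$$

Finally, $r_{k+1}=\nu(y_k-\alpha y_{k+1})$ has norm $\nu\sqrt{1-\alpha^2}\le\nu\|\Delta_k\|$. □

Call $\bar y\in Q$ *stationary* if $B(\bar\theta)\bar y=M[\bar y]\,\bar y$ for some $\bar\theta\in[\theta_-,\theta_+]$. By (A1), a stationary point lies in $Q^\circ$. Its multiplier is $\bar\theta=\mu(\bar y)$, where

$$\mu(y)=-\langle Ny,My\rangle/\|Ny\|^2$$

is continuous on $Q^\circ$.

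The next proof follows a standard pattern [1]. It uses the Łojasiewicz inequality [14]: if $\psi$ is analytic on an analytic manifold, then near any point $\bar y$ we have $|\psi(y)-\psi(\bar y)|^{1-\beta}\le c\|\operatorname{grad}\psi(y)\|$ for some $c>0$ and $0<\beta<1$.

LEMMA 2.5. *If all steps are defined, then $y_k$ converges to a stationary point $\bar y$, and $\theta_k\to\mu(\bar y)$.*

*Proof.* By (2.3), $\Delta_k\to0$ and $r_k\to0$. Since $\Theta$ is bounded, every accumulation point $\bar y$ is stationary. Fix one, and put $e_k=\rho_k-M[\bar y]\geq 0$. If some $\Delta_k$ vanishes, the sequence is constant from then on. Otherwise all $e_k$ are positive.

The gradient of $M[\cdot]$ on $Q^\circ$ at $y_k$ is twice the tangential part of $r_k$. Its norm is therefore at most $2(\rho_0-s)\|\Delta_{k-1}\|$. While $y_k$ is in the Łojasiewicz neighborhood of $\bar y$, concavity of $t^\beta$ and (2.3) give

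$$e_k^\beta-e_{k+1}^\beta\ge\beta e_k^{\beta-1}(e_k-e_{k+1})\ge\frac{\|\Delta_k\|^2}{K\|\Delta_{k-1}\|}$$

with a constant $K$. Hence $2\|\Delta_k\|\le\|\Delta_{k-1}\|+K(e_k^\beta-e_{k+1}^\beta)$. Summation yields

$$\sum_{k=j}^l\|\Delta_k\|\le\|\Delta_{j-1}\|+Ke_j^\beta$$

as long as $y_j,\dots,y_l$ stay in the neighborhood. Choose $j$ large with $y_j$ close to $\bar y$. By induction, the sequence never leaves the neighborhood and has finite length. Thus $y_k\to\bar y$. Since $r_{k+1}\to0$ and $N\bar y\ne0$, also $\theta_k\to\mu(\bar y)$. □

The limiting multiplier may be an endpoint of $\Theta$, where $C$ is singular. The inverse of the step does not suffer from this difficulty.

LEMMA 2.6. *Let $\bar y$ be stationary with multiplier $\bar\theta$, and let $P$ be the orthogonal projection onto $T=T_{\bar y}$. There are an open neighborhood $V$ of $\bar y$ in $Q^\circ$ and an analytic map $G:V\to Q^\circ$ with $G(\bar y)=\bar y$ such that*

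1. *the derivative of $G$ at $\bar y$ is the symmetric positive semidefinite operator*
$$J=\frac{P\,C(\bar\theta)|_T}{M[\bar y]-s};$$
2. *every sequence (2.2) that converges to a point of $V$ satisfies $y_k=G(y_{k+1})$ for all large $k$;*
3. *if $\bar\theta\in\Theta$, the step (2.2) is defined near $\bar y$ and is the local inverse of $G$.*

*Proof.* Put $\bar c=M[\bar y]-s>0$, so that $C(\bar\theta)\bar y=\bar c\bar y$. The equation $N[C(\theta)z]=0$ holds at $(z,\theta)=(\bar y,\bar\theta)$, and its $\theta$-derivative there is $2\bar c\|N\bar y\|^2>0$. For $z$ near $\bar y$ it therefore has a unique root $\vartheta(z)$ in a fixed open interval $I$ about $\bar\theta$, and $\vartheta$ is analytic. Define

$$G(z)=\frac{C(\vartheta(z))z}{\|C(\vartheta(z))z\|},$$

and take $V$ so small that $\mu(V)\subset I$.

1. For $\zeta\in T$, the derivative of $G$ in the direction $\zeta$ is $C(\bar\theta)\zeta/\bar c$ plus real multiples of $\bar y$ and $N\bar y$. It also lies in $T$, so it equals $J\zeta$.
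2. By Lemma 2.5, eventually $y_{k+1}\in V$ and $\theta_k\in I$. Since $C(\theta_k)y_{k+1}$ is a positive multiple of $y_k\in Q$, we have $\theta_k=\vartheta(y_{k+1})$.
3. Here $J$ is positive definite, so $G$ is locally invertible. If $y=G(z)$ with $z$ near $\bar y$, then $\vartheta(z)\in\Theta$ is a root for the step from $y$, and that step produces $z$. □

Null sets in $Q^\circ$ are understood with respect to surface measure.

LEMMA 2.7. *If $\bar y$ is stationary and $M[\bar y]>\rho_*$, then $V$ can be chosen so that*

$$Z=\{p_0\in V:\ \text{there are }p_1,p_2,\ldots\in V\text{ with }p_k=G(p_{k+1})\text{ for all }k\ge0\}$$

*is a null set.*

*Proof.* Let $u$ be a real eigenvector of $B(\bar\theta)$ for $\lambda_1(\bar\theta)$. Because $\lambda_1(\bar\theta)\le\rho_*<M[\bar y]$, we have $u^T\bar y=0$. Choose $|\omega|=1$ with $\langle\omega u,N\bar y\rangle=0$; this is where complex vectors are needed. Then $\omega u\in T$ is an eigenvector of $J$ with eigenvalue

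$$\frac{\lambda_1(\bar\theta)-s}{M[\bar y]-s}<1 .$$

Split $T=T_1\oplus T_2$, where $T_1\ne\{0\}$ belongs to the eigenvalues of $J$ less than $1$. Let $\alpha$ be the largest of these, and put $\epsilon=(1-\alpha)/4$. Use $y\mapsto P(y-\bar y)$ as a chart, and let $V$ be a ball in this chart on which $\|DG-J\|\le\epsilon$.

Take two sequences as in the definition of $Z$. Let $a_k$ and $b_k$ be the norms of the $T_1$ and $T_2$ components of their difference. Then

$$a_k\le\alpha a_{k+1}+\epsilon(a_{k+1}+b_{k+1}),\qquad b_k\ge b_{k+1}-\epsilon(a_{k+1}+b_{k+1}).$$

Subtracting gives

$$a_k-b_k\le\frac{1+\alpha}2\,(a_{k+1}-b_{k+1}).$$

Both sequences are bounded, so iteration of this inequality gives $a_0\le b_0$. Thus $Z$ is a Lipschitz graph over a subset of the proper subspace $T_2$, and is null. □

LEMMA 2.8. *The set $Q^\circ\setminus U$ is null, and the preimage under $\Phi$ of a null set is null.*

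*Proof.* The points of $Q^\circ$ are $\omega(x,-1)/\sqrt{1+\|x\|^2}$, with $|\omega|=1$ and $x$ in

$$\mathcal X=\{x\in C^n:\|Lx\|=\delta\}.$$

This is a connected manifold of real dimension $2n-1$. Each equation $w_\pm^T(x,-1)=0$ defines either the empty set or a complex hyperplane $\Pi$ with a real equation. There are two possibilities for $\Pi$.

If $\Pi\not\subset\mathcal X$, then $\Pi\cap\mathcal X$ is a real algebraic set of dimension at most $2n-3$. Its removal does not disconnect any connected open subset of $\mathcal X$.

If $\Pi\subset\mathcal X$, then $L$ vanishes on the directions of $\Pi$. Hence $L^TL=ll^T$ for a real vector $l$, and $\Pi$ is one of the hyperplanes $l^Tx=\pm\delta$. Removing both leaves the two connected halves of $\mathcal X$ on which $\operatorname{Im}l^Tx$ is positive or negative. Each half has every real point of $\mathcal X$ in its closure.

Let $v$ be the point of $Q^\circ$ given by a real solution of (1.1), with $\omega=1$. We have shown that, up to a null set, $Q^\circ$ is a union of one or two connected open subsets of $U$, each with $v$ in its closure. The point $v$ is stationary with multiplier $\theta_*\in\Theta$. By Lemma 2.6(3), $D\Phi$ is nonsingular at all points of $U$ near $v$. By analyticity it is nonsingular almost everywhere on each of the connected sets. So $\Phi$ is a local diffeomorphism off a null set, and the assertion follows. □

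THEOREM 2.1. *Assume (A1) and (A2), and let $s<\rho_*$. For almost every $x_0\in C^n$, the iteration (2.2) started from the normalization of $(\delta x_0/\|Lx_0\|,-1)$ has the following properties.*

1. *Every step is defined.*
2. *The values $\rho_k$ are nonincreasing and tend to the global minimum $\rho_*$ of (1.1).*
3. *The parameters $\theta_k$ tend to $\theta_*$, and $y_k$ converges to a point of $\mathcal E\cap Q$.*
4. *For large $k$, the real vectors $x_k=x(y_k)$ satisfy $\|Lx_k\|=\delta$ and $\phi(x_k)\le\rho_k$. Their distance to the solution set of (1.1) tends to zero.*

*Proof.* Cover the stationary points with value greater than $\rho_*$ by countably many neighborhoods $V_j$ from Lemma 2.7, with null sets $Z_j$. Put

$$\Omega=(Q^\circ\setminus U)\cup\bigcup_jZ_j .$$

By Lemma 2.8, $\bigcup_{k\ge0}\Phi^{-k}(\Omega)$ is null. For $y_0$ outside this set, all iterates lie in $U$, and they converge to a stationary point $\bar y$ by Lemma 2.5.

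If $M[\bar y]>\rho_*$, then $\bar y$ lies in some $V_j$. Lemma 2.6(2) then puts $y_k$ in $Z_j$ for large $k$, a contradiction. Hence $M[\bar y]=\rho_*$, so that $S[\bar y]=0$, $\bar y\in\mathcal E$, and $\mu(\bar y)=\theta_*$. Monotonicity and statement 4 follow from Lemmas 2.4 and 2.2.

The iteration commutes with multiplication by unit scalars, so the exceptional starts form a null subset of $\mathcal X$. The preimage of this subset under the submersion $x\mapsto\delta x/\|Lx\|$ is null in $C^n$. □

**2.3. Rates of convergence.** The next lemma carries a classical estimate for inverse iteration (see [10]) over to the constrained problem. The transfer rests on (2.1): the Rayleigh quotient of an iterate does not change when $\theta$ changes.

LEMMA 2.9. *If step $k$ is defined and $\rho_k<\Lambda\le\lambda_2(\theta_k)$, then*

$$(2.4)\qquad\frac{\rho_{k+1}-\rho_*}{\Lambda-\rho_{k+1}}\le\left(\frac{\rho_*-s}{\Lambda-s}\right)^2\frac{\rho_k-\rho_*}{\Lambda-\rho_k}.$$

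*Proof.* Put $\alpha=\rho_*-s$ and $\beta=\Lambda-s>\alpha$. The eigenvalues of $C(\theta_k)$ satisfy $0<d_1\le\alpha$ and $d_i\ge\beta$ for $i\geq2$. Consequently, for every $i$,

$$\frac{d_i-\alpha}{d_i^2}\le\frac{d_i-\alpha}{\beta^2},\qquad\frac{\beta-d_i}{d_i^2}\ge\frac{\beta-d_i}{\alpha^2}.$$

Multiply by the squared moduli of the eigenvector coefficients of $y_k$ and sum. With $z=C(\theta_k)^{-1}y_k$, and using (2.1), we get

$$\|z\|^2(\rho_{k+1}-\rho_*)\le\frac{\rho_k-\rho_*}{\beta^2},\qquad\|z\|^2(\Lambda-\rho_{k+1})\ge\frac{\Lambda-\rho_k}{\alpha^2}.$$

Division gives (2.4). □

THEOREM 2.2. *For the sequences of Theorem 2.1, the errors $e_k=\rho_k-\rho_*$ behave as follows.*

1. *If $\dim\mathcal E=1$, then $e_{k+1}\le(\kappa^2+o(1))e_k$, where*
$$\kappa=\frac{\rho_*-s}{\lambda_2(\theta_*)-s}<1 .$$
2. *If $N[\cdot]$ takes both signs on $\mathcal E$ (the hard case), there is $\tau<1$ with $e_{k+1}\le\tau e_k$ for all large $k$.*
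3. *In the remaining, borderline case, $e_k=O(k^{-2})$.*

*Proof.* We may assume that all $e_k$ are positive. For statement 1, apply Lemma 2.9 with any $\Lambda\in(\rho_*,\lambda_2(\theta_*))$, which is possible for large $k$.

For the other statements we first note:

$(*)$ *There is no two-dimensional subspace of $\mathcal E$ on which $N[\cdot]\le0$.*

Indeed, such a subspace would contain a nonzero vector with last entry zero. That vector would lie in $\mathcal E\cap\mathcal N(N)$.

Let $\bar y=\lim y_k$ and $h=N\bar y\ne0$. Abbreviate $y=y_{k+1}$, $e=e_{k+1}$, $r=r_{k+1}$, and $t=\theta_k-\theta_*$. Let $\eta$ be the component of $y$ orthogonal to $\mathcal E$. With $\asymp$ denoting equality up to positive constant factors,

$$(2.5)\qquad r=S\eta+tNy-ey,\qquad e=S[\eta]\asymp\|\eta\|^2,\qquad\|S\eta\|\asymp\|\eta\|.$$

By (2.3), there is a constant $c>0$ with

$$(2.6)\qquad e_k-e_{k+1}\ge c\|r_{k+1}\|^2 .$$

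*Statement 2.* The vector $h$ is not orthogonal to $\mathcal E$. Otherwise $\bar y$ and a vector of $\mathcal E$ with $N[\cdot]<0$ would span a subspace excluded by $(*)$.

Suppose that $\|r\|=o(\|\eta\|)$ along a subsequence. Projecting (2.5) onto $\mathcal E$ gives $t=o(\|\eta\|)$. Then (2.5) gives $S\eta=o(\|\eta\|)$, a contradiction. Thus $\|r\|^2$ is eventually at least a constant multiple of $e$, and (2.6) gives the result.

*Statement 3.* Now $\dim\mathcal E\ge2$ and $N$ is semidefinite on $\mathcal E$. By $(*)$, it is positive semidefinite there and vanishes only on the multiples of $\bar y$. In particular $h\perp\mathcal E$. Write

$$y=\sigma\bar y+\xi+\eta,\qquad\xi\in\mathcal E,\quad\bar y^*\xi=0 .$$

Then $\sigma\to1$, $\xi\to0$, and $N[\xi]\asymp\|\xi\|^2$.

Suppose that $\|r\|=o(\|\eta\|^{3/2})$ along a subsequence. By (2.5), $S\eta+t(h+o(1))=o(\|\eta\|)$. Hence

$$|t|\asymp\|\eta\|,\qquad\eta=-tS^\dagger h+o(\|\eta\|),$$

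where $S^\dagger$ is the pseudoinverse. The constraint reads

$$0=N[y]=2\langle h,\eta\rangle+N[\xi]+o(\|\eta\|).$$

Since $S^\dagger[h]>0$, it follows that $\|\xi\|^2\asymp\|\eta\|$. Therefore

$$\langle\xi,r\rangle=t\big(N[\xi]+\langle\xi,N\eta\rangle\big)-e\|\xi\|^2=tN[\xi](1+o(1)).$$

So $\|r\|$ is at least a constant multiple of $|t|\,\|\xi\|\asymp\|\eta\|^{3/2}$, a contradiction.

By (2.6), there is thus $c'>0$ with $e_k-e_{k+1}\ge c'e_{k+1}^{3/2}$ for large $k$. If $e_k\le2e_{k+1}$, convexity gives

$$e_{k+1}^{-1/2}-e_k^{-1/2}\ge\tfrac12e_k^{-3/2}(e_k-e_{k+1})\ge2^{-5/2}c' .$$

Otherwise the same difference is at least $(\sqrt2-1)e_0^{-1/2}$. Hence $e_k^{-1/2}$ grows at least linearly. □

Below a spectral threshold, the bound is explicit and there are no exceptional starts.

THEOREM 2.3. *Assume (A1) and (A2), and let $s<\rho_*$. Let $y_0\in Q^\circ$ be real or complex, and suppose that $\rho_0<\Lambda\le\lambda_2(\theta)$ for all $\theta\in[\theta_-,\theta_+]$. Then every step is defined, and*

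$$\frac{\rho_k-\rho_*}{\Lambda-\rho_k}\le\left(\frac{\rho_*-s}{\Lambda-s}\right)^{2k}\frac{\rho_0-\rho_*}{\Lambda-\rho_0}\qquad(k\ge0).$$

*Proof.* If $w_\pm^Ty_k=0$, then $\rho_k=B(\theta_\pm)[y_k]\ge\lambda_2(\theta_\pm)\ge\Lambda$. By induction and Lemma 2.4 this never happens, so all iterates lie in $U$. Now apply Lemma 2.9 at each step. □

REMARK 2.2. Suppose $\dim\mathcal E=1$. By continuity and the uniqueness of $\theta_*$, there is $\gamma>0$ such that $\lambda_1(\theta)\ge\rho_*-\gamma$ implies $\lambda_2(\theta)\ge\rho_*+\gamma$. If $s$ and $\rho_0$ are both within $\gamma/2$ of $\rho_*$, then Theorem 2.3 with $\Lambda=\rho_*+\gamma$ gives

$$\rho_k-\rho_*\le\gamma\,9^{-k}.$$

In this case a method based on eigenproblems need only be run to accuracy $\gamma/2$. Every further step of (2.2) then reduces the error bound by a factor of nine.

**2.4. Algorithm.** The theory leads to the following procedure.

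ALGORITHM 1 (RTLS: One inverse step per update). *Choose $\hat\theta$ and $s$ such that $C(\hat\theta)$ is positive definite. Draw $x_0$ from a complex Gaussian distribution, scale it to $\|Lx_0\|=\delta$, and normalize $(x_0,-1)$ to obtain $y_0$.*

1. **For** $k=0,1,\ldots$ until convergence **Do**

   (a) Solve the scalar equation in (2.2) for $\theta_k$.

   (b) Compute $y_{k+1}$ from (2.2).

   **End Do**

2. Return the real vector $x(y_{k+1})$ of Lemma 2.2.

REMARK 2.3. The results concern Algorithm 1 in exact arithmetic, with exact scalar roots. They do not settle the convergence of the explicit updates in [16, Algorithm 2]. For a general start, we also have no bound on the number of steps that precede the rates of Theorem 2.2. The worst-case bounds of [2, 19] are therefore of a different kind and are not superseded.

## 3. Computational considerations.

**3.1. Termination criteria.** The residual $r_{k+1}$ measures stationarity only. Global optimality is certified by

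$$\lambda_1(\theta_k)\le\rho_*\le\phi(x_k)\le\rho_k .$$

Under Theorem 2.1, both ends tend to $\rho_*$. Hence, for a given $\varepsilon>0$, the matrix $B(\theta_k)-(\rho_k-\varepsilon)I$ is positive definite for all large $k$. One successful Cholesky factorization of it proves that $\phi(x_k)<\rho_*+\varepsilon$.

**3.2. Simultaneous diagonalization.** As with the generalized SVD in [16], one decomposition serves all steps. The definite pair $(N,C(\hat\theta))$ admits a real nonsingular matrix $R$ with [15]

$$R^TC(\hat\theta)R=I,\qquad R^TNR=\operatorname{diag}(\nu_i).$$

Form $\Gamma=R^TR$ and represent the iterates as $y_k=Ru_k$. With $c=\Gamma u_k$, the step (2.2) becomes

$$(3.1)\qquad\sum_i\frac{\nu_i|c_i|^2}{(1+(\theta_k-\hat\theta)\nu_i)^2}=0,\qquad(u_{k+1})_i\ \propto\ \frac{c_i}{1+(\theta_k-\hat\theta)\nu_i}.$$

The sum is monotone in $\theta_k$ on $\Theta$ and costs $O(n)$ flops per evaluation. The normalization is obtained from the next product $\Gamma u_{k+1}$.

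Thus, after a setup of $O(mn^2+n^3)$ flops, a step consists of the scalar root and one product of a real matrix with a complex vector. That product takes about $4n^2$ flops.

**3.3. Comparison of the methods.** Table 3.1 lists what each method must compute before it can update its parameter.

TABLE 3.1. *Work in one outer step.*

| Method | Inner problem |
|---|---|
| Renaut and Guo [16, Theorem 2.5] | smallest eigenpair for each trial step length |
| Lampe and Voss [11] | smallest eigenpair |
| RTLSQEP [12, 17] | eigenpair of a quadratic eigenproblem |
| Beck et al. [2, 3] | minimization of a quadratic over an ellipsoid |
| Algorithm 1 | one matrix-vector product and the scalar equation (3.1) |

## 4. Examples.

Both examples are exact calculations; no numerical experiments are reported. In each, $L=I_2$, $\delta=1$, and $s=0$. The matrix $N$ is nonsingular, so (A1) holds.

*Example 4.1* (real starts do not suffice). Let

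$$A=\begin{pmatrix}1&0\\0&3\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\1\end{pmatrix},\qquad B(\tfrac12)=\begin{pmatrix}3/2&0&1\\0&19/2&0\\1&0&3/2\end{pmatrix}.$$

The unconstrained minimizer is $((1+\sqrt5)/2,0)$, so (A2) holds. The eigenvalues of $B(\frac12)$ are $\frac12$, $\frac52$, and $\frac{19}2$, with eigenvectors $(1,0,-1)$, $(-1,0,-1)$, and $(0,1,0)$. The first two satisfy $N[y]=0$. Hence $\theta_*=\rho_*=\frac12$, and the RTLS solution is $(1,0)$.

The point $\bar y=(-1,0,-1)/\sqrt2$ is stationary with value $\frac52$ and multiplier $\frac12\in\Theta$. Near it, the real points of $Q$ form a curve with tangent $(0,1,0)$, along which $J$ has eigenvalue $19/5$. By Lemma 2.6(3), the real iteration contracts toward $\bar y$ with limiting factor $5/19$. An open arc of real starts therefore converges to the nonglobal point $x=(-1,0)$. This attracting fixed point persists under small changes of the data.

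In the complex tangent direction $i(1,0,-1)$, however, $J$ has eigenvalue $1/5$. To first order, such perturbations are multiplied by $5$ at each step. For almost every complex start, Theorem 2.2(1) gives $e_{k+1}\le(\frac1{25}+o(1))e_k$.

*Example 4.2* (the hard case). Let

$$A=\begin{pmatrix}1&0\\0&2\\0&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\3/4\\5/4\end{pmatrix},\qquad B(\tfrac3{16})-\tfrac{19}{16}I=\begin{pmatrix}0&0&0\\0&3&3/2\\0&3/2&3/4\end{pmatrix}.$$

Here $[A,b]$ has full rank and $A^Tb\ne0$. The last matrix is positive semidefinite. Its null space is spanned by $(1,0,0)$ and $(0,\frac12,-1)$, on which $N[\cdot]$ has opposite signs. Thus $\theta_*=\frac3{16}$, and the solutions are $(\pm\frac{\sqrt3}2,\frac12)$.

For $0\le\theta<\theta_*$, the eigenvector for $\lambda_1(\theta)$ is $(1,0,0)$, which yields no $x$. In particular, (A2) holds. For $\theta>\theta_*$, the eigenvector has first entry zero. Exact eigenvectors at parameters other than $\theta_*$ therefore never approach a solution; this is the difficulty identified in [11]. Algorithm 1 needs no modification here, and by Theorem 2.2(2) its objective error decreases linearly for almost every start.

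## 5. Conclusions.

Under (A1) and (A2), the inner eigenproblem can be removed from the eigenvalue approach to RTLS. The results are these.

1. One step of inverse iteration per update, with the parameter taken from a secular equation, reaches the global minimum for almost every complex start. Real starts can fail on an open set.
2. The objective error is asymptotically linear when the final eigenvalue is simple and in the hard case. It is $O(k^{-2})$ in the borderline case.
3. For starts below the threshold of Theorem 2.3, the classical bound for inverse iteration holds from the first step.

A bound on the initial phase for a random start, and an analysis of rounding errors, remain open.
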